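# Regret Versus Communication in Online Federated Kernel Regression: Near-Matching Bounds in Terms of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many bits clients must exchange with a server to learn a kernel regression model online as well as a centralized learner. We consider a bounded kernel and $N$ samples with bounded labels, arriving one at a time at $K$ clients. The stream is arbitrary but fixed in advance, messages have no delay, randomness is shared, and regret and communication are measured in expectation. We propose an innovation-clocked partial-sharing strategy, ICPS-Fed, that meets the standard regret bound of centralized online kernel ridge regression up to a constant factor. Over the entire stream, it uses $O((\hat\gamma+1)(\log^3N+b))$ bits per client, where $\hat\gamma$ is the log-determinant effective dimension of the data and $b$ bits encode one input. It discloses at most $\hat\gamma$ inputs on average. For every such kernel and $K\le\sqrt N$, we also prove a lower bound for interactive protocols with separate uplink and downlink budgets. When $b$ is polylogarithmic in $N$, the two bounds determine the minimax regret, up to polylogarithmic factors in the regret and in the budgets. For Matérn kernels on a cube, this gives the exact exponents of the whole trade-off. For kernels with bounded random features, a variant that transmits no inputs attains regret $O(\sqrt N)$ with $O(\sqrt N\log^3N)$ bits per client, in any dimension.**

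***Index Terms*—Online federated learning, communication complexity, partial sharing, kernel regression, effective dimension, minimax regret.**

## I. Introduction

Networks of sensors and personal devices observe streams of data whose statistics differ across devices and change over time. Federated learning lets such devices improve their predictions by cooperating through a server. Their links are often the scarcest resource. This paper asks how much communication is needed to obtain the full benefit of cooperation.

Gogineni, Werner, Huang and Kuh [1] addressed this problem for kernel regression. In their PSO-Fed algorithm, selected clients exchange $M$ of the $D$ entries of a random Fourier feature (RFF) model [2], while the other clients keep learning locally. An event-triggered version skips uninformative updates. Their simulations show savings of 80% and 84.5%, respectively. Their analysis concerns stability and mean-square deviation, and leaves open how far the savings can go.

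Later work gives regret guarantees. Client sampling, periodic averaging and quantization are analyzed in [3]. Under mild temporal variation, [4] retains the parallel rate with about $N^{3/4}$ exchanges of the full model. General compressors are treated in [5], with a regret that grows with the compression ratio. For kernels, [6] bounds communication in terms of the cumulative loss, which is linear in $N$ for noisy labels. The Nyström-based protocol of [7] for kernel bandits assumes a well-specified noise model and has a cost cubic in the effective dimension.

Sharp trade-offs are known for offline nonparametric estimation with identically distributed clients and an uplink constraint [8]–[10]. We know of no comparable result for general kernels and arbitrary streams.

We show that a number of bits per client nearly linear in the effective dimension suffices for the whole stream. No noise model and no similarity between clients is assumed. We then identify the regret for every pair of uplink and downlink budgets $(B_u,B_d)$, within the factors stated in Section V. For example, take a Matérn kernel on $[0,1]^L$ whose function space has Sobolev order $\alpha L$, with $\alpha>1/2$. For $K\le\sqrt N$, the minimax regret is, up to polylogarithmic factors,

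$$\min\Big\{K\big(\tfrac NK\big)^{\frac1{2\alpha+1}},\ \ N^{\frac1{2\alpha+1}}+N(NB_u)^{-\frac{\alpha}{\alpha+1}}+NB_d^{-2\alpha}\Big\}. \tag{1}$$

The first entry is the regret of isolated clients. The second is the centralized regret plus the prices of the two links. These results hold in the delay-free sequential model of Section II-B, which is similar to that of [11].

Several ingredients come from earlier work:

- sampling inputs by online leverage scores [12], [13];
- conditioning Gaussian features on observed points [14];
- learning with fresh random features [15] and sharing random projections of gradients [16];
- summing over several time scales [17] and predicting from a window of random scale [18];
- bounding the Fisher information of a transcript [19].

The uplink exponent in (1) is that of the offline problem [8]. The main new step here is to combine a public, subsampled curvature model with a multiscale filter whose gain cancels the variance of one-scalar messages on every stream.

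Section II sets up the problem, and Section III presents ICPS-Fed. Section IV analyzes it. Section V establishes the minimax trade-off, and Section VI concludes.

## II. Preliminaries

### A. Kernel Regression

Let $\kappa$ be a kernel on $\mathcal X$ with $\max_x\kappa(x,x)=1$ and reproducing kernel Hilbert space $\mathcal H$. Write $\mathbf z(x)=\kappa(\cdot,x)$ and $\mathbf z_n=\mathbf z(x_n)$. For labels $y_n\in[-1,1]$ and predictions $\hat y_n$, the regret against $f\in\mathcal H$ with $\|f\|\le1$ is

$$\mathrm{Reg}(f)=\tfrac12\sum_{n=1}^N\big[(y_n-\hat y_n)^2-(y_n-f(x_n))^2\big].$$

For $\lambda,t>0$, define the effective dimensions of the data and of the kernel by

$$\hat\gamma=\log_2\det\Big(\mathbf I+\frac1\lambda\sum_n\mathbf z_n\mathbf z_n^{\mathrm T}\Big),\qquad \gamma(t)=\sup_P\log_2\det\big(\mathbf I+t\,\mathbb E_P[\mathbf z\mathbf z^{\mathrm T}]\big),$$

where $P$ ranges over finitely supported distributions on $\mathcal X$. Then $\hat\gamma\le\gamma(N/\lambda)$ and $\log_2(1+t)\le\gamma(t)\le t\log_2e$. The function $\gamma$ is nondecreasing. It is concave because the log-determinant is concave in the measure $tP$.

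Our benchmark is the centralized kernel forecaster of [20]. On every stream and for every $\lambda>0$, it satisfies

$$\mathrm{Reg}(f)\le(\lambda+\hat\gamma)/2. \tag{2}$$

### B. Online Federated Learning

A stream is a sequence $(k_n,x_n,y_n)_{n\le N}$, fixed before any randomness is drawn. At time $n$, client $k_n$ sees $x_n$, predicts $\hat y_n$, and then sees $y_n$. We assume $N\ge4$ and $K\le N$, and put $J=\lceil2\log_2N\rceil$.

In an *exchange*, each client may send a binary string to the server, which may then send a string to each client. Up to $N$ exchanges may occur at each time $n$, before or after the prediction. Messages have no delay. All parties know $N$ and have free access to shared randomness.

A protocol has budgets $(B_u,B_d)$, with $B_u,B_d>0$, if on every stream the clients together send at most $KB_u$ bits and receive at most $KB_d$ bits in expectation. A broadcast is counted once for each recipient. The minimax regret $R^\star(B_u,B_d)$ is the infimum over such protocols of the supremum of $\mathbb E[\mathrm{Reg}(f)]$ over streams and $\|f\|\le1$.

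## III. Innovation-Clocked Partial-Sharing Strategy (ICPS-Fed)

In this section $\mathcal X$ is finite, so $\mathcal H$ is finite-dimensional. The strategy has a regularization parameter $\lambda$ and a participation probability $q$. We set

$$p_j=\frac{2^j}N,\quad \eta_j=1+\frac{j+1}J,\quad r=288J,\quad \bar q=\frac{1-q}q,\quad \Delta=N^{-2}.$$

*Anchors.* A few samples are made public. Such an *anchor* $i$ consists of its index, its input $x_i$, and the prediction $\hat y_i$ rounded to a value $\tilde y_i$ within $1/N$. It also has an innovation $v_i>0$, which all parties can compute from (3) below. In the space $\mathcal H\oplus\mathbb R^N$, put

$$\boldsymbol\zeta_n=(\mathbf z_n/\sqrt\lambda,\ \mathbf 0),\qquad \mathbf o_i=(\mathbf z_i/\sqrt\lambda,\ \sqrt{v_i}\,\mathbf e_i).$$

Let $\sum_i\alpha_{n,i}\mathbf o_i$ be the orthogonal projection of $\boldsymbol\zeta_n$ onto the span of the $\mathbf o_i$ over anchors $i<n$. Define

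$$\boldsymbol\psi_n=\boldsymbol\zeta_n-\sum_i\alpha_{n,i}\mathbf o_i,\qquad v_n=\|\boldsymbol\psi_n\|^2\le\frac1\lambda,\qquad \bar f_n=\sum_i\alpha_{n,i}\tilde y_i. \tag{3}$$

Thus $\bar f_n$ is what the anchors predict at $x_n$, and $\boldsymbol\psi_n$ is the part of the input that they do not explain.

*Packets.* Sample $n$ advances a clock by $w_n=v_n+1/N$ and is predicted at clock time $\tau_n=w_1+\dots+w_n$, with $\tau_0=0$. No party needs to know the value of this clock.

A *packet* has a scale $j\in\{0,\dots,J-1\}$ and its own shared standard Gaussian vector $\boldsymbol\xi\in\mathcal H\oplus\mathbb R^N$. In clock time, packets of scale $j$ follow a Markov chain:

- new packets *open* at rate $r$;
- each open packet *fires* at rate $p_j$ and becomes *live*;
- each live packet *expires* at rate $2p_j$.

Initially, a Poisson number of packets with mean $r/p_j$ is open, and none is live. A transition is announced by its kind and scale only. Shared randomness picks the affected packet uniformly among the eligible ones.

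Let $\epsilon_i=y_i-\hat y_i$. When a packet fires, client $k$ forms the scalar $u_k=\sum_i\epsilon_i\langle\boldsymbol\xi,\boldsymbol\psi_i\rangle$, summed over the samples it predicted while the packet was open. This is one random projection of its accumulated least-mean-squares update.

*Local learning.* Each client numbers its own samples consecutively. A *dyadic block* consists of its samples with numbers in $\{h2^j+1,\dots,(h+1)2^j\}$, for some $h\ge0$ and $0\le j<J$. Let $d(i,n)$ be the number of dyadic blocks containing both samples $i$ and $n$; it is zero if they belong to different clients. The score of sample $n$ is

$$a_n=\bar f_n+\underbrace{\sum_{\text{live packets}}\frac{\eta_jp_j}{24J}\,\hat u\,\langle\boldsymbol\xi,\boldsymbol\psi_n\rangle}_{S_n}+\langle\mathbf l_n,\boldsymbol\psi_n\rangle,\qquad \mathbf l_n=24J\bar q\sum_{i<n}d(i,n)\,\epsilon_i\boldsymbol\psi_i, \tag{4}$$

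where $\hat u$ is the packet's aggregated value from Algorithm 1.

---

**Algorithm 1: ICPS-Fed.** For $n=1,\dots,N$:

1. **Innovation check.** Client $k_n$ computes (3) and simulates the packet chain for clock time $w_n$. It reports the transitions, if there are any, and the server relays them.
2. **Aggregation.** For each packet that fires, every client is selected independently with probability $q$. Each selected client rounds $u_k$ at random, without bias, to a neighboring multiple of $\Delta$ and uploads it. The server broadcasts the sum, and $\hat u$ is this sum divided by $q$.
3. **Prediction.** Client $k_n$ clips $a_n$ to $[-1,1]$, predicts the result $\hat y_n$, and observes $y_n$.
4. **Anchoring.** With probability $v_n$, it publishes sample $n$ as an anchor through the server.

---

## IV. Performance Analysis

We use the following assumptions.

**A1:** The kernel, stream and links are as in Section II.

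**A2:** $|\mathcal X|\le2^b$.

**A3:** $\lambda\ge1$ and $1/K\le q\le1$.

Fix $f$ with $\|f\|\le1$, and write

$$f_n=f(x_n),\quad Q=\sum_n(f_n-\hat y_n)^2,\quad V=\sum_nv_n,\quad \mathbf g_n=\epsilon_n\boldsymbol\psi_n,\quad \mathbf G=\sum_n\mathbf g_n.$$

Since $|\epsilon_n|\le2$, we have $\sum_n\|\mathbf g_n\|^2\le4V$. The first lemma shows that there are few anchors, and that what they leave unexplained is linear in $\boldsymbol\psi_n$.

*Lemma 1:* The expected number of anchors is $\mathbb E[V]\le\hat\gamma$. There is a random vector $\mathbf F$ such that $f_n=\bar f_n+\langle\mathbf F,\boldsymbol\psi_n\rangle$ for all $n$, and $\mathbb E\|\mathbf F\|^2\le\lambda+1+2\mathbb E[Q]$.

*Proof:* Let $\mathbf A_n=\mathbf I+\sum_i\mathbf z_i\mathbf z_i^{\mathrm T}/(\lambda v_i)$, summed over anchors $i<n$. By (3) and the matrix inversion lemma,

$$v_n=\min_{\boldsymbol\alpha}\Big\{\frac1\lambda\Big\|\mathbf z_n-\sum_i\alpha_i\mathbf z_i\Big\|^2+\sum_iv_i\alpha_i^2\Big\}=\frac1\lambda\mathbf z_n^{\mathrm T}\mathbf A_n^{-1}\mathbf z_n.$$

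Each anchor therefore doubles the determinant, so there are exactly $\log_2\det\mathbf A_{N+1}$ anchors. Sample $n$ becomes an anchor with conditional probability $v_n$, which vanishes only if $\mathbf z_n=\mathbf 0$. Hence the expected number of anchors is $\mathbb E[V]$, and $\mathbb E[\mathbf A_{N+1}]=\mathbf I+\lambda^{-1}\sum_n\mathbf z_n\mathbf z_n^{\mathrm T}$. Jensen's inequality gives the first claim.

Next, summing over all anchors, define

$$\mathbf F=\Big(\sqrt\lambda f,\ \sum_i\frac{\tilde y_i-f_i}{\sqrt{v_i}}\,\mathbf e_i\Big).$$

Then $\langle\mathbf F,\boldsymbol\zeta_n\rangle=f_n$ and $\langle\mathbf F,\mathbf o_i\rangle=\tilde y_i$, which proves the identity. The anchoring coin is tossed after the prediction, so

$$\mathbb E\|\mathbf F\|^2\le\lambda+\mathbb E\sum_n(\tilde y_n-f_n)^2\le\lambda+2\mathbb E[Q]+2/N.\qquad\square$$

We next define the window energies

$$W_j=\sum_{i,n}e^{-p_j|\tau_i-\tau_n|}\langle\mathbf g_i,\mathbf g_n\rangle,\qquad U_j(\sigma)=\int_0^\infty p_je^{-p_ja}\Big\|\sum_{\sigma-a<\tau_i<\sigma}\mathbf g_i\Big\|^2da.$$

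Let $W_j^{(k)}$ and $U_j^{(k)}$ be the same quantities with the $\mathbf g_i$ of all clients other than $k$ replaced by zero. Let $\mathcal D_k$ be the sum of $\|\sum_{i\in I}\mathbf g_i\|^2$ over the dyadic blocks $I$ of client $k$. The following deterministic facts are proved in Appendix A.

*Lemma 2:* We have $W_0\ge\|\mathbf G\|^2/e$, $\ W_J\le9V$, and $W_j^{(k)}\le2J\mathcal D_k$. Moreover,

$$\sum_nw_np_j^2\int_0^{\tau_n}e^{-2p_j(\tau_n-\sigma)}U_j(\sigma)\,d\sigma\le W_j, \tag{5}$$

and the same holds for $U_j^{(k)}$ and $W_j^{(k)}$.

### A. Mean Analysis

The anchor indices, the vectors $\boldsymbol\psi_n$ and the times $\tau_n$ depend only on the inputs and the anchoring coins. We condition on these coins, which are independent of the packets.

The initial condition of the packet chain is the one produced by opening packets at rate $r$ since time $-\infty$ and discarding those that fire before time $0$. The firing times $\sigma>0$ of scale $j$ therefore form a Poisson process of rate $r$. Each firing has independent marks:

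- the time $A$ spent open, exponential with rate $p_j$;
- the lifetime $A'$, exponential with rate $2p_j$;
- the vector $\boldsymbol\xi$, the client selections and the rounding variables.

A packet fired at $\sigma<\tau_n$ contributes to $S_n$ the amount

$$X=\frac{\eta_jp_j}{24J}\,\mathbf 1\{A'>\tau_n-\sigma\}\,\hat u\,\langle\boldsymbol\xi,\boldsymbol\psi_n\rangle.$$

Open packets do not affect predictions. Hence every $\mathbf g_i$ with $\tau_i<\sigma$ is a bounded function of the packets fired before $\sigma$ and their marks. It follows that $X$ is a predictable, square-integrable integrand for the marked Poisson process.

Let $\mathsf E$ denote the average over the marks of the current packet. The mean and isometry formulas for compensated Poisson integrals [21, Ch. II] state that

$$e_n=S_n-\sum_{j<J}r\int_0^{\tau_n}\mathsf E[X]\,d\sigma\quad\text{satisfies}\quad \mathbb E[e_n]=0,\quad \mathbb E[e_n^2]=\mathbb E\sum_{j<J}r\int_0^{\tau_n}\mathsf E[X^2]\,d\sigma. \tag{6}$$

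*Lemma 3:* We have $S_n=\langle\mathbf h_n,\boldsymbol\psi_n\rangle+e_n$, for vectors $\mathbf h_n$ that satisfy

$$\sum_n\langle\mathbf g_n,\mathbf h_n\rangle\ge2\|\mathbf G\|^2+\frac6J\sum_{j<J}W_j-108V. \tag{7}$$

*Proof:* Selection and rounding are unbiased, and $\mathsf E[\boldsymbol\xi\boldsymbol\xi^{\mathrm T}]=\mathbf I$. Thus

$$r\,\mathsf E[X]=12\eta_jp_j\,e^{-2p_j(\tau_n-\sigma)}\sum_{\tau_i<\sigma}e^{-p_j(\sigma-\tau_i)}\langle\mathbf g_i,\boldsymbol\psi_n\rangle.$$

Integrating over $\sigma$ gives $\mathbf h_n=12\sum_{i<n}\Gamma(\tau_n-\tau_i)\mathbf g_i$, where

$$\Gamma(\tau)=\sum_{j<J}\eta_j\big(e^{-p_j\tau}-e^{-p_{j+1}\tau}\big)=e^{-p_0\tau}+\frac1J\sum_{j<J}e^{-p_j\tau}-2e^{-p_J\tau}.$$

Since $\Gamma(0)=0$, symmetrizing the double sum yields

$$\sum_n\langle\mathbf g_n,\mathbf h_n\rangle=6W_0+\frac6J\sum_{j<J}W_j-12W_J.$$

Lemma 2 now gives (7). $\square$

The middle term of (7) is present only because $\eta_j$ increases with $j$, so that recent errors receive slightly more weight. We show next that this term pays for the noise caused by partial sharing.

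### B. Mean-Square Analysis

*Lemma 4:* The fluctuations satisfy

$$\mathbb E\sum_ne_n^2\le\mathbb E\Big[\frac6J\sum_{j<J}W_j+12J\bar q\sum_k\mathcal D_k\Big]+\frac14. \tag{8}$$

*Proof:* Given $A$ and $\boldsymbol\xi$, the average of $\hat u^2$ over selection and rounding is at most

$$\Big(\sum_ku_k\Big)^2+\bar q\sum_ku_k^2+\frac{K\Delta^2}{4q}.$$

For any fixed vector $\mathbf g$, Gaussian moments give

$$\mathsf E\langle\boldsymbol\xi,\boldsymbol\psi_n\rangle^2\le1,\qquad \mathsf E\big[\langle\boldsymbol\xi,\mathbf g\rangle^2\langle\boldsymbol\xi,\boldsymbol\psi_n\rangle^2\big]\le3w_n\|\mathbf g\|^2. \tag{9}$$

Using $\eta_j\le2$, we obtain

$$r\,\mathsf E[X^2]\le\frac{2p_j^2}J\,e^{-2p_j(\tau_n-\sigma)}\Big[3w_n\Big(U_j(\sigma)+\bar q\sum_kU_j^{(k)}(\sigma)\Big)+\frac{K\Delta^2}{4q}\Big].$$

Insert this in (6) and sum over $n$. By (5), the first part contributes at most $\frac6J\sum_j\big(W_j+\bar q\sum_kW_j^{(k)}\big)$, to which we apply $W_j^{(k)}\le2J\mathcal D_k$. The rounding part contributes at most

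$$\frac NJ\cdot\frac{K\Delta^2}{4q}\sum_{j<J}p_j\le\frac14,$$

because $K/q\le N^2$ and $\sum_{j<J}p_j\le2N$. $\square$

### C. Regret and Communication Cost

*Theorem 1:* Under **A1**–**A3**, for every stream and every $\|f\|\le1$, ICPS-Fed satisfies

$$\mathbb E[\mathrm{Reg}(f)]\le\frac\lambda8+\Big(108+48J^2\,\frac{1-q}q\Big)\hat\gamma+1. \tag{10}$$

In expectation, each client receives $O((\hat\gamma+1)(J^3+b))$ bits, and the clients send on average $O(q(\hat\gamma+1)(J^3+b))$ bits. The implied constants are absolute.

*Proof:* Clipping ensures $\epsilon_n(a_n-\hat y_n)\le0$. Therefore

$$\mathrm{Reg}(f)=\sum_n\epsilon_n(f_n-\hat y_n)-\frac Q2\le\sum_n\epsilon_n(f_n-a_n)-\frac Q2.$$

Lemmas 1 and 3 give $f_n-a_n=\langle\mathbf F-\mathbf h_n-\mathbf l_n,\boldsymbol\psi_n\rangle-e_n$. Also,

$$-\epsilon_ne_n\le-(y_n-f_n)e_n+\tfrac14(f_n-\hat y_n)^2+e_n^2.$$

The first term on the right has mean zero by (6), because $y_n-f_n$ is deterministic. Consequently,

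$$\mathbb E[\mathrm{Reg}(f)]\le\mathbb E\Big[\langle\mathbf F,\mathbf G\rangle-\sum_n\langle\mathbf g_n,\mathbf h_n+\mathbf l_n\rangle+\sum_ne_n^2-\frac Q4\Big]. \tag{11}$$

Every sample lies in exactly $J$ dyadic blocks. Expanding the squares in $\mathcal D_k$ thus gives

$$\sum_n\langle\mathbf g_n,\mathbf l_n\rangle=12J\bar q\Big(\sum_k\mathcal D_k-J\sum_n\|\mathbf g_n\|^2\Big)\ge12J\bar q\sum_k\mathcal D_k-48J^2\bar qV. \tag{12}$$

Substitute (7), (8) and (12) in (11). All terms in $W_j$ and $\mathcal D_k$ cancel. Since $\langle\mathbf F,\mathbf G\rangle-2\|\mathbf G\|^2\le\|\mathbf F\|^2/8$, we are left with

$$\mathbb E[\mathrm{Reg}(f)]\le\mathbb E\Big[\frac{\|\mathbf F\|^2}8-\frac Q4+(108+48J^2\bar q)V\Big]+\frac14.$$

Lemma 1 now proves (10).

For the communication cost, note that $\mathbb E[\tau_N]\le\hat\gamma+1$. Openings and firings each occur at total rate $rJ$, and there are no more expiries than firings. The expected number of transitions is therefore $O(J^2(\hat\gamma+1))$, and each is announced with $O(J)$ bits.

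Given the earlier firings, each uploaded value and each broadcast sum is $\Delta$ times an integer of expected magnitude $N^{O(1)}$. By Jensen's inequality, a self-delimiting code sends it with $O(J)$ expected bits. Each anchor takes $b+O(J)$ bits, and Lemma 1 bounds their number. This proves the downlink bound.

On the uplink, a firing involves $qK$ clients on average. An announcement or an anchor involves one client, and $1\le qK$. $\square$

For $q=1$, (10) is the centralized bound (2) up to a constant factor, and all clients use the same predictor. The constants have not been optimized.

### D. Anchor-Free ICPS-Fed

Anchors may be undesirable when inputs are sensitive or long. Suppose that $\kappa(x,x')=\mathbb E_\omega[\phi_\omega(x)\phi_\omega(x')]$ with $\phi_\omega^2\le2$, as for cosine RFF. We modify Algorithm 1 in three ways:

- omit Step 4, so that $\bar f_n=0$ and $\boldsymbol\psi_n=\boldsymbol\zeta_n$;
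- use the constant clock increment $w_n=1/\lambda+1/N$;
- give each packet a random $\omega$, and replace $\langle\boldsymbol\xi,\boldsymbol\psi_n\rangle$ by $\phi_\omega(x_n)/\sqrt\lambda$.

Each uploaded value is then a single RFF entry of an accumulated update.

*Corollary 1:* Under **A1** and **A3**, for any input space, this variant satisfies Theorem 1 with $\hat\gamma$ replaced by $N/\lambda$ and $b$ replaced by $0$. In particular, $\lambda=\sqrt N$ and $q=1$ give regret $O(\sqrt N)$ with $O(\sqrt N\log^3N)$ bits per client.

*Proof:* In place of Lemma 1, use $\mathbf F=(\sqrt\lambda f,\mathbf 0)$, $V\le N/\lambda$ and $\tau_N=N/\lambda+1$. The new features have the same correlations $\langle\boldsymbol\psi_i,\boldsymbol\psi_n\rangle$ as the Gaussian ones. They satisfy (9) for every linear combination $\mathbf g$ of the $\boldsymbol\psi_i$, since $\phi_\omega^2/\lambda\le2w_n$. No other property of the features was used. $\square$

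## V. Minimax Trade-Off

Define

$$\Phi(B_u,B_d)=\inf_{t>0}\Big\{\frac Nt+\gamma(t)H(t)\Big\},\qquad H(t)=\begin{cases}\min\{K,\ 1+\gamma(t)/B_u\},&\gamma(t)\le B_d,\\ K,&\gamma(t)>B_d.\end{cases} \tag{13}$$

The factor $H(t)$ counts how many times the network pays for learning $\gamma(t)$ parameters. A centralized learner pays once, and isolated clients pay $K$ times. Below, $c$ and $C$ denote positive absolute constants.

### A. Achievability

We weaken **A2** to cover continuous inputs.

**A2′:** There is a set of at most $2^b$ inputs such that every $\mathbf z(x)$ is within distance $1/N$ of the feature vector of one of them.

*Theorem 2:* Under **A1** and **A2′**, with $\Lambda=C(J^3+b)$,

$$R^\star(\Lambda B_u,\Lambda B_d)\le CJ^2\,\Phi(B_u,B_d).$$

*Proof:* Fix $t$. If $t<1$, predicting zero has regret at most $N/2\le N/t$. If $t>N$, replacing $t$ by $N$ at most doubles the expression in (13), since $\gamma H$ is nondecreasing and at least $1$ on $[1,\infty)$. So let $1\le t\le N$.

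If $H(t)=K$, each client runs the forecaster (2) alone, with $\lambda=N/(Kt)$. If client $k$ sees $N_k$ samples, concavity bounds the total regret by $\sum_k[\lambda+\gamma(N_k/\lambda)]\le N/t+K\gamma(t)$.

Otherwise, $1\le\gamma(t)\le B_d$, and $q=\min\{1,B_u/\gamma(t)\}$ is at least $1/K$. Round the inputs to the set in **A2′**, which changes the total loss of $f$ by at most $2$. Then apply Theorem 1 with $\lambda=N/t$, using $\hat\gamma\le\gamma(t)$ and $\bar q\le\gamma(t)/B_u$. $\square$

### B. Converse

The converse covers every protocol of Section II-B, including event-triggered protocols and those that send raw data. It uses the following construction, proved in Appendix B.

*Lemma 5:* Let $T=\lfloor N/K\rfloor$, $\ 2/3\le t\le2N$, and $0<\beta\le N/(8Kt)$. There exist an integer $m\ge\max\{1,\min\{\gamma(t),T\}/(15J)\}$, a list $(x_i)$ of at most $T$ inputs, and a linear map $\boldsymbol\theta\mapsto f_{\boldsymbol\theta}$ from $\mathbb R^m$ to $\mathcal H$ such that

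$$\|f_{\boldsymbol\theta}\|\le\|\boldsymbol\theta\|,\qquad\sum_if_{\boldsymbol\theta}(x_i)^2=\beta\|\boldsymbol\theta\|^2. \tag{14}$$

*Theorem 3:* Under **A1**, if $K\le\sqrt N$, then

$$R^\star(B_u,B_d)\ge\frac cJ\,\Phi(J^2B_u,J^2B_d).$$

*Proof:* Put $R=\frac12\Phi(J^2B_u,J^2B_d)$ and $t=N/R$. Since $1\le\Phi\le3N$, we have $2/3\le t\le2N$. By (13), $\gamma(t)H(t)\ge R$, where $H$ uses the enlarged budgets.

Let $\gamma'=\min\{\gamma(t),T\}$. If $\gamma(t)>T$, then $t>T/\log_2e$, so $R\le3K\le3T$. In all cases, therefore, $\gamma'\ge R/(3K)$, and at least one of the following holds:

$$\text{(a) }\gamma'\ge R/3,\qquad\text{(b) }\gamma'\ge J^2B_d,\qquad\text{(c) }\gamma'^2\ge J^2B_uR/2.$$

Apply Lemma 5 with $\beta=R/(8KJ)$. Then $\beta\le6m$, and the three cases give, respectively,

$$\text{(a) }K\beta\le6m,\qquad\text{(b) }JB_d\le15m,\qquad\text{(c) }\beta JKB_u\le57m^2. \tag{15}$$

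*Reduction to estimation.* Give every client the list of Lemma 5, in a fixed arrival order. Draw $\boldsymbol\theta$ from a prior on the cube $[-\frac1{2\sqrt m},\frac1{2\sqrt m}]^m$, so that $\|f_{\boldsymbol\theta}\|\le1/2$. Given $\boldsymbol\theta$, draw independent labels in $\{\pm1\}$ with means $f_{\boldsymbol\theta}(x_i)$. Complete the stream to length $N$ with further samples from this model. They have nonnegative expected regret, and we ignore them and the messages sent after they begin.

Let $Z_k$ be the labels of client $k$. Let its *view* consist of $Z_k$, the messages it receives, and all the randomness $\Omega$ of the protocol. Let $\mathcal E_k$ be the minimum mean-square error of estimating $\boldsymbol\theta$ from this view.

The expected regret of sample $n$ is $\frac12\mathbb E(\hat y_n-f_{\boldsymbol\theta}(x_n))^2$, and $\hat y_n$ is a function of the view of its client. Replacing $\hat y_n$ by the conditional mean of $f_{\boldsymbol\theta}(x_n)$ and using (14) gives

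$$\mathbb E[\mathrm{Reg}(f_{\boldsymbol\theta})]\ge\frac\beta2\sum_k\mathcal E_k.$$

Since $K\beta=R/(8J)$, it suffices to show that $\mathcal E_k\ge c$ for at least half of the clients.

Silence can convey information, so we tag each transmitted bit with its time, exchange and client. A transcript with $\ell$ bits then has a prefix-free encoding of length at most $1+3J\ell$. Its entropy given $\Omega$ is thus at most $1+3J\,\mathbb E[\ell]$.

*Cases (a) and (b).* Use the uniform prior, whose differential entropy is $-\frac m2\ln m$. Let $I_k$ be the mutual information, in nats, between $\boldsymbol\theta$ and the view of client $k$. The Gaussian maximum-entropy inequality gives

$$\mathcal E_k\ge(2\pi e)^{-1}e^{-2I_k/m}.$$

A sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign. By (14), the labels of one client therefore carry at most $\beta/4$ nats about $\boldsymbol\theta$, and all labels together carry at most $K\beta/4$.

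In case (a), $I_k\le K\beta/4\le Cm$ for every client. In case (b), at least half of the clients receive at most $2B_d$ bits in expectation. For these clients, $I_k\le\beta/4+1+6JB_d\le Cm$.

*Case (c).* Give the coordinates of $\boldsymbol\theta$ independent densities proportional to $\cos^2(\pi\sqrt m\,\theta_i)$. The Fisher information of this prior has trace $4\pi^2m^2$.

Fix $\Omega$ and a client $k$. Let $\Pi$ be the complete uplink transcript, and put $O=(Z_k,\Pi)$. The view of client $k$ is a function of $O$. The variable $O$ takes finitely many values, with probabilities that are positive polynomials in $\boldsymbol\theta$. The van Trees inequality [22] states that every estimator based on $O$ has mean-square error at least

$$\frac{m^2}{4\pi^2m^2+\mathbb E\,\mathrm{tr}\,\mathcal I_O(\boldsymbol\theta)}, \tag{16}$$

where $\mathcal I_O$ is the Fisher information of $O$.

Now fix $\boldsymbol\theta$ too, and write $f_{\boldsymbol\theta}(x_i)=\langle\boldsymbol\theta,\boldsymbol\varphi_i\rangle$. By (14), $\sum_i\boldsymbol\varphi_i\boldsymbol\varphi_i^{\mathrm T}=\beta\mathbf I$. The score of the labels $y_{l,i}$ of client $l$ is

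$$\mathbf s_l=\sum_i\frac{y_{l,i}}{1+y_{l,i}f_{\boldsymbol\theta}(x_i)}\,\boldsymbol\varphi_i.$$

The scalar factors are independent, have mean zero, lie in $[-2,2]$, and have variance at most $4/3$. Hence $\mathbb E\|\mathbf s_l\|^2\le\frac43\beta m$, and Hoeffding's lemma gives $\ln\mathbb E\,e^{\langle\mathbf u,\mathbf s_l\rangle}\le2\beta\|\mathbf u\|^2$ for every $\mathbf u$.

The score of $O$ is $\sum_l\bar{\mathbf s}_l$, where $\bar{\mathbf s}_l=\mathbb E[\mathbf s_l\mid O]$. Each uplink message depends only on its sender's labels and the earlier transcript. Every value of $O$ therefore corresponds to a product set of label vectors, and the $Z_l$ remain independent given $O$. For $l\ne l'$, it follows that

$$\mathbb E\langle\bar{\mathbf s}_l,\bar{\mathbf s}_{l'}\rangle=\mathbb E\langle\mathbf s_l,\mathbf s_{l'}\rangle=0.$$

The variational formula for divergence gives $\langle\mathbf u,\bar{\mathbf s}_l\rangle\le\mathrm{KL}(P_{Z_l|O}\|P_{Z_l})+2\beta\|\mathbf u\|^2$. Optimizing over $\mathbf u$ and averaging yields $\mathbb E\|\bar{\mathbf s}_l\|^2\le8\beta I(Z_l;O)$. By independence of the $Z_l$,

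$$\sum_{l\ne k}I(Z_l;O)\le I\big((Z_l)_{l\ne k};\Pi\mid Z_k\big),$$

which is at most the entropy of $\Pi$. Averaging over $\boldsymbol\theta$ and $\Omega$, and using (15), we get

$$\mathbb E\,\mathrm{tr}\,\mathcal I_O\le\tfrac43\beta m+8\beta(1+3JKB_u)\le Cm^2.$$

Finally, (16) and Jensen's inequality over $\Omega$ give $\mathcal E_k\ge c$. $\square$

### C. Examples

*Corollary 2:* Assume **A1** and $K\le\sqrt N$.

1. For a Matérn kernel on $[0,1]^L$ with Sobolev order $\alpha L$, $\alpha>1/2$, the minimax regret equals (1) up to polylogarithmic factors in $N$, with constants and powers depending on the kernel.
2. For the Gaussian kernel on all of $\mathbb R^L$, it equals (1) with $\alpha=1/2$, up to polylogarithmic factors independent of $L$.

*Proof:* Appendix C shows that $\gamma(t)\asymp t^{1/(2\alpha)}$ for $t\ge1$ in both cases, and that **A2′** holds with $b=O(\log N)$ in the first.

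In (13), the choice $H=K$ yields the first entry of (1). The other choice is optimized, up to constants, at

$$t\asymp\min\big\{N^{2\alpha/(2\alpha+1)},\ (NB_u)^{\alpha/(\alpha+1)},\ B_d^{2\alpha}\big\},$$

which yields the second entry. If this value is below a constant, that entry is of order at least $N$ and does not affect the order of the minimum. Thus $\Phi$ has the order of (1).

Rescaling the budgets by a polylogarithmic factor changes (1) by a polylogarithmic factor. Theorems 2 and 3 then give the first statement. For the second, use Corollary 1 in place of rounding and Theorem 1 in the proof of Theorem 2. $\square$

Suppose that $K$ lies between a fixed positive power of $N$ and $\sqrt N$. Up to polylogarithmic factors, Corollary 2 then says that the centralized regret $N^{1/(2\alpha+1)}$ is attainable exactly when both budgets reach $N^{1/(2\alpha+1)}$. Below this threshold, a shortage of downlink bits is more damaging than a shortage of uplink bits.

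Two further cases are close to the setting of [1]. Both follow from Theorem 1 with $\lambda=q=1$.

- A model with $D$ features has $\hat\gamma\le D\log_2(1+N)$. It attains regret $O(D\log N)$ with $O(D\log N\,(\log^3N+b))$ bits per client over the whole stream.
- The Gaussian kernel on $[0,1]^L$, with $L$ and the bandwidth fixed, has $\hat\gamma=O(\log^{L+1}N)$ [23]. After rounding the inputs, it attains regret $O(\log^{L+1}N)$ with $O(\log^{L+4}N)$ bits per client.

## VI. Conclusions

We showed that online federated kernel regression can meet the centralized regret bound on arbitrary fixed streams, with total communication per client nearly linear in the effective dimension. For $K\le\sqrt N$ and inputs of polylogarithmic length, (13) describes the full trade-off, up to polylogarithmic factors in the regret and the budgets. Versions of the three mechanisms proposed in [1] suffice to attain it: partial sharing, an innovation check and local learning.

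The guarantees are in expectation and rely on delay-free links and on data that do not react to the shared randomness. We have not optimized computation, and we claim no privacy guarantee. For long inputs, the factor $b$ leaves a gap between Theorems 2 and 3 in general.

## Appendix A: Proof of Lemma 2

Cut the clock axis at the points of an auxiliary Poisson process of rate $p_j$. Samples $i$ and $n$ fall in the same piece with probability $e^{-p_j|\tau_i-\tau_n|}$. Averaging over the cuts only,

$$W_j=\mathbb E_{\rm cuts}\sum_{\text{pieces }I}\Big\|\sum_{\tau_i\in I}\mathbf g_i\Big\|^2.$$

Since $\tau_N-\tau_1\le N$, at rate $p_0=1/N$ all samples share one piece with probability at least $1/e$. This proves the bound on $W_0$.

The pieces divide the samples of client $k$ into disjoint runs. Each run is a disjoint union of at most $2J$ dyadic blocks, and different runs use different blocks. The Cauchy–Schwarz inequality gives $W_j^{(k)}\le2J\mathcal D_k$.

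Since $p_J\ge N$ and $w_n\ge1/N$, we have $e^{-p_J|\tau_i-\tau_n|}\le e^{-|i-n|}$. Therefore $W_J\le\frac{e+1}{e-1}\sum_n\|\mathbf g_n\|^2\le9V$.

To prove (5), write $p=p_j$ and $U=U_j\ge0$. Expanding the square gives

$$U(\sigma)=\sum_{\tau_i,\tau_n<\sigma}e^{-p(\sigma-\min\{\tau_i,\tau_n\})}\langle\mathbf g_i,\mathbf g_n\rangle,\qquad\text{so}\qquad\int_0^\infty U=\frac{W_j}p.$$

Split the $n$th integral in (5) at $\tau_{n-1}$. For fixed $\sigma$,

$$\sum_{n:\,\tau_{n-1}\ge\sigma}w_ne^{-2p(\tau_n-\sigma)}\le\int_\sigma^\infty e^{-2p(\tau-\sigma)}d\tau=\frac1{2p},$$

so the parts with $\sigma\le\tau_{n-1}$ contribute at most $W_j/2$. On $(\tau_{n-1},\tau_n)$, the function $U$ is a multiple of $e^{-p\sigma}$. Direct integration then gives

$$w_n\int_{\tau_{n-1}}^{\tau_n}e^{-2p(\tau_n-\sigma)}U(\sigma)\,d\sigma=w_ne^{-pw_n}\int_{\tau_{n-1}}^{\tau_n}U\le\frac1{ep}\int_{\tau_{n-1}}^{\tau_n}U.$$

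These parts contribute at most $W_j/e$, and $1/2+1/e<1$. The argument holds for any vectors $\mathbf g_i$, so it also covers a single client. $\square$

## Appendix B: Proof of Lemma 5

Let $\nu=\max\{1,\min\{T,\lfloor\gamma(t)/3\rfloor\}\}$, so that $\nu\ge\min\{\gamma(t),T\}/6$. We first find at most $\nu$ inputs for which $\mathbf M=(t/\nu)\sum_i\mathbf z(x_i)\mathbf z(x_i)^{\mathrm T}$ has $m\ge0.4\nu/J$ eigenvalues of size at least $1/2$.

If $\gamma(t)<3$, then $\nu=1$, and one input with $\kappa(x,x)=1$ suffices.

Otherwise $\gamma(t)\ge3\nu$. Start from $\mathbf M=\mathbf 0$, and repeatedly add an input with $(t/\nu)\,\mathbf z^{\mathrm T}(\mathbf I+\mathbf M)^{-1}\mathbf z>1$. Stop after $\nu$ steps, or when no such input exists. Each step at least doubles $\det(\mathbf I+\mathbf M)$. If we stop early, monotonicity and concavity of the log-determinant give

$$\gamma(t)\le\log_2\det(\mathbf I+\mathbf M)+\nu\log_2e.$$

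In either case, $\log_2\det(\mathbf I+\mathbf M)\ge\nu$. The operator $\mathbf M$ has rank at most $\nu$ and norm at most $t$. Hence

$$\nu\le m\log_2(1+t)+\nu\log_2(3/2).$$

Since $1+t\le N^2$, this gives $m\ge0.4\nu/J$.

Form the list by repeating each chosen input $\lfloor T/\nu\rfloor$ times. The operator $\sum\mathbf z\mathbf z^{\mathrm T}$ of the list has orthonormal eigenvectors $\mathbf b_1,\dots,\mathbf b_m$ with eigenvalues $\mu_i\ge T/(4t)\ge\beta$. The map $f_{\boldsymbol\theta}=\sum_i\theta_i\sqrt{\beta/\mu_i}\,\mathbf b_i$ satisfies (14). $\square$

## Appendix C: Evaluation of $\gamma(t)$

For a Matérn kernel, $\mathcal H$ is the Sobolev space of order $s=\alpha L$, with an equivalent norm [24]. Its functions extend boundedly to the torus of side $3$. Hence, in the positive semidefinite order, $\kappa$ is at most a constant $C_\kappa$ times

$$\sum_{\mathbf k\in\mathbb Z^L}(1+|\mathbf k|^2)^{-s}e^{2\pi\mathrm i\langle\mathbf k,x-x'\rangle/3}.$$

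Hadamard's inequality in the Fourier basis gives, for $t\ge1$,

$$\gamma(t)\le\sum_{\mathbf k}\log_2\big(1+C_\kappa t(1+|\mathbf k|^2)^{-s}\big)=O\big(t^{L/(2s)}\big).$$

Conversely, take a grid of spacing $h$. Disjoint smooth bumps interpolate any vector of values $\mathbf a$ with squared Sobolev norm $O(h^{L-2s}\|\mathbf a\|^2)$. The Gram matrix thus has all eigenvalues of order at least $h^{2s-L}$. The uniform distribution on the grid gives about $h^{-L}$ eigenvalues of order at least $h^{2s}$. Choosing $h\asymp t^{-1/(2s)}$ proves the matching lower bound. By Sobolev embedding, $x\mapsto\mathbf z(x)$ is Hölder continuous, so a grid verifies **A2′** with $b=O(\log N)$.

For the Gaussian kernel on $\mathbb R^L$, letting the distances between $m$ inputs tend to infinity gives $\gamma(t)\ge m\log_2(1+t/m)$. Letting $m\to\infty$ shows that $\gamma(t)=t\log_2e$.
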